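# Bootstrap confidence bands in deconvolution density estimation for arbitrary error distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Asymptotically exact confidence bands in the deconvolution problem $g=f*\psi$ have been derived under conditions that prescribe how the characteristic function of the error decays. We show that the bootstrap needs no such condition. Let $f$ be bounded away from 0 on $[0,1]$. Consider a deconvolution estimator with a non-negative band-limited filter of bandwidth $h$, let $v$ be the leading term of its integrated variance and put $\ell=\log(h^{-1}\log n)$. If $v\ell^3(\log\ell)^2\to0$, then the non-parametric and the multiplier bootstrap give asymptotically exact bands for the mean of the estimator, uniformly over all known error distributions. For the multiplier bootstrap the exponent 3 cannot be lowered. Bands for $f$ itself follow when the bias has a known bound or is negligible. For bounded $f$, the error distribution may be replaced by the empirical distribution of an independent and sufficiently larger sample of errors. The proofs rest on a variance bound that is free of $\psi$ and on a central limit theorem for rectangles in $\mathbb R^d$. For independent and identically distributed vectors with uniformly bounded standardized entries and arbitrary correlations, that theorem requires only $(\log d)^3(\log\log d)^2=o(n)$.

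*Keywords*: Bootstrap; Confidence band; Deconvolution; High dimensional central limit theorem; Log-concavity; Non-parametric density estimation

## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of
$$X=Z+\varepsilon, \tag{1}$$
where $Z$ has an unknown density $f$ and the error $\varepsilon$ is independent of $Z$ with distribution $\psi$. We write $g=f*\psi$ for the density of $X$, and $\Phi_f$ and $\Phi_\psi$ for characteristic functions. A confidence band tells us which features of an estimate of $f$ can be trusted. Its validity should therefore not depend on fine properties of $\Phi_\psi$ at high frequencies, which are rarely known in applications.

Bissantz *et al.* (2007) constructed the first bands in model (1). They assumed that $t^\beta\Phi_\psi(t)$ has a non-zero limit, derived a Gumbel limit by the method of Bickel and Rosenblatt (1973) and proved consistency of the bootstrap. They pointed out that even the order of the variance is unclear if $|\Phi_\psi(t)|$ is merely of order $|t|^{-\beta}$, and their remark 2 raises the problem of justifying the bootstrap in that case. Their simulations suggested that it also works for normal errors, which their theory does not cover.

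Later work has proceeded class by class. Van Es and Gugushvili (2008) found a Rayleigh limit for certain supersmooth errors. Schmidt-Hieber *et al.* (2013) developed multiscale inference for ordinary smooth errors. The closest work to ours is Kato and Sasaki (2018). Following Chernozhukov *et al.* (2014) they avoided limit distributions, and they justified a multiplier bootstrap with estimated $\psi$ under separate conditions for ordinary smooth and supersmooth errors. The classical results on pointwise normality also require specific behaviour of $\Phi_\psi$ (Fan, 1991; van Es and Uh, 2005). Conservative bands are available more widely (Lounici and Nickl, 2011; Babii, 2020). When $\Phi_\psi$ has zeros, attention has centred on estimation (Devroye, 1989; Hall and Meister, 2007; Belomestny and Goldenshluger, 2021).

In this paper we prove that bootstrap bands are valid for every error distribution, if $f$ is bounded away from 0 on the interval of interest and the integrated variance tends to 0 at a logarithmic rate. The latter is a condition on a number that the statistician can compute. It involves no assumption on the moments of the error, or on the regularity or phase of $\Phi_\psi$.

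Two ideas lead to this result. The first, in Section 2, is that the order of the variance need not be found. Conditioning on $Z$ shows that the variance is at least what it would be without measurement error. Because the estimator is band limited, this crude bound already makes each observation negligible.

The second idea, in Section 3, concerns the Gaussian approximation. As $\psi$ is arbitrary, we know nothing about the correlations of the estimator. For arbitrary correlations the best result that we know of requires the fifth power of the logarithm of the dimension (Chernozhukov *et al.*, 2022). A log-concavity argument reduces this to the third power, up to an iterated logarithm.

Section 4 contains the confidence bands and shows that, for the multiplier bootstrap, the third power cannot be lowered. In Section 5 we use the uniformity in $\psi$ to treat estimated error distributions. The proofs are collected in Appendix A.

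## 2. The general deconvolution problem

Fix an integer $j\ge0$ and a constant $b\in(0,1]$. Unless stated otherwise, all other objects, including $f$ and $\psi$, may depend on $n$. Limit statements are therefore uniform over all models that satisfy their assumptions. The distribution $\psi$ need not have a density.

We estimate the $j$th derivative of $f$ by
$$\hat f^{(j)}(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad K(u)=\frac1{2\pi}\int(-\mathrm it)^je^{-\mathrm itu}\frac{\lambda(t)}{\Phi_\psi(t)}\,dt, \tag{2}$$
where $\lambda$ is a filter and $0/0=0$. Put
$$v=\frac1{2\pi n}\int\frac{\lambda(t)^2}{|\Phi_\psi(t)|^2}\,dt. \tag{3}$$
This exceeds the integrated variance of the density estimator $\hat f=\hat f^{(0)}$ by at most $\int f^2/n$.

*Assumption 1.* The bandwidth satisfies $0<h\le\frac12$. The filter $\lambda:\mathbb R\to[0,1]$ is even and measurable, and it vanishes outside $[-1/h,1/h]$ and at the zeros of $\Phi_\psi$. Moreover $\int\lambda\ge b/h$ and $v<\infty$.

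*Assumption 2.* We have $f\ge b$ on $[0,1]$.

The kernel estimator of Stefanski and Carroll (1990) corresponds to $\lambda(t)=\Phi_k(ht)$. We call $k$ a flat top kernel if $\Phi_k$ is even and continuous, takes values in $[0,1]$, vanishes outside $[-1,1]$ and equals 1 near the origin.

The mean of estimator (2),
$$f_\lambda^{(j)}(x)=\frac1{2\pi}\int(-\mathrm it)^je^{-\mathrm itx}\lambda(t)\Phi_f(t)\,dt,$$
does not depend on $\psi$. Let $\sigma^2(x)$ be the variance of $\hat f^{(j)}(x)$, and set
$$\sigma_0=\inf_{x\in[0,1]}\sigma(x),\qquad A=\frac1{2\pi}\int\frac{|t|^j\lambda(t)}{|\Phi_\psi(t)|}\,dt,\qquad \delta=\frac{2A}{n\sigma_0}. \tag{4}$$
Since $|K|\le A$, each centred summand of $\hat f^{(j)}(x)$ is bounded by $\delta\sigma(x)$ for $x\in[0,1]$.

**Theorem 1.** Under assumptions 1 and 2 there are constants $c,C>0$, depending only on $b$ and $j$, such that
$$\sigma_0^2\ge c\,n^{-1}h^{-2j-1},\qquad \delta^2\le Cv.$$
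Consequently, for each $x\in[0,1]$, the Kolmogorov distance between the law of $\{\hat f^{(j)}(x)-f^{(j)}_\lambda(x)\}/\sigma(x)$ and the standard normal law is at most $Cv^{1/2}$.

Thus $v\to0$ suffices for pointwise asymptotic normality, whatever the error. For bands we need slightly more, namely
$$v\,\ell^3(\log\ell)^2\to0,\qquad\text{where }\ell=\log(h^{-1}\log n). \tag{5}$$

### 2.1. Example 1

If $|\Phi_\psi(t)|\ge c(1+|t|)^{-\beta}$, then $v\le Cn^{-1}h^{-2\beta-1}$. Hence condition (5) holds if $nh^{2\beta+1}/\log^4n\to\infty$. This covers the mixtures of shifted densities in example 2 of Bissantz *et al.* (2007), for which $t^\beta\Phi_\psi(t)$ oscillates.

### 2.2. Example 2

For a fixed normal error distribution, assumption 1 and $v\to0$ force $1/h=O\{(\log n)^{1/2}\}$. Hence $\ell$ is of order $\log\log n$, and condition (5) holds if $v(\log\log n)^4\to0$.

### 2.3. Example 3

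Suppose that $\Phi_\psi\ne0$ almost everywhere, as is the case for uniform errors and for every other bounded error. Let $\lambda$ be the indicator of $\{t:|t|\le1/h,\ |\Phi_\psi(t)|\ge r\}$. Assumption 1 holds when $r=r(h)>0$ is sufficiently small, and $v\le(\pi nhr^2)^{-1}$.

## 3. Gaussian approximation

For vectors, $\|\cdot\|$ denotes the maximum norm and inequalities are understood co-ordinatewise.

**Theorem 2.** Let $S=U_1+\dots+U_n$, where the $U_i$ are independent copies of a centred random vector $U$ in $\mathbb R^d$. Suppose that the covariance matrix $\Sigma$ of $S$ has unit diagonal and that, for some $\delta>0$,
$$E\,e^{\|U\|/\delta}\le3,\qquad E\{e^{\|U\|/\delta}(a^{\mathrm T}U)^2\}\le3E(a^{\mathrm T}U)^2\quad\text{for all }a\in\mathbb R^d. \tag{6}$$
Let $G\sim N(0,\Sigma)$ and $L=3+\log d$. Then, with an absolute constant $C$,
$$\sup_{y\in\mathbb R^d}|P(S\le y)-P(G\le y)|\le C(\delta L^{3/2}\log L)^{1/5}.$$

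Condition (6) holds if $\|U\|\le\delta$. Its more general form accommodates bootstrap weights. The matrix $\Sigma$ may be singular, so two-sided rectangles are covered by passing to $(U,-U)$.

### 3.1. Remark 1 (comparison with earlier bounds)

If $\|U\|\le B/n^{1/2}$, the bound tends to 0 when $B^2L^3(\log L)^2=o(n)$. For arbitrary correlations, Chernozhukov *et al.* (2017) required $B^2\log^7(dn)=o(n)$, and Chernozhukov *et al.* (2022) lowered the exponent to 5. Exponent 3, up to further logarithmic factors, is known under non-degeneracy conditions on $\Sigma$; see Chernozhukov *et al.* (2023), and Fang and Koike (2021) for related upper and lower bounds. Those papers also allow summands that are not identically distributed, and they have better powers of $n$. The gain in theorem 2 is in the admissible dimension.

Like Chatterjee (2005), we combine Lindeberg's method with a smoothed maximum. The new step uses the log-concavity of the partial derivatives of the smoothed test function. This bounds the Taylor remainder by a Fisher information, which in turn is bounded by an entropy of order $\log d$.

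## 4. Bootstrap confidence bands

Let $Y=\hat f^{(j)}-f_\lambda^{(j)}$ and
$$Y^*(x)=\frac1n\sum_{i=1}^nW_iK(x-X_i),$$
where the weights are independent of the data and of one of two types.

(a) *Non-parametric bootstrap*: $W_i+1$ is the number of times that $X_i$ appears in a resample of size $n$.

(b) *Multiplier bootstrap*: $W_i=e_i-\bar e$, where the $e_i$ are independent draws from a fixed law with mean 0, variance 1 and $E\exp|e_1|<\infty$.

The shape of the band is given by a function $\hat w$ of the data. The Studentized band uses the standard error $\hat\sigma$, where
$$\hat\sigma^2(x)=n^{-2}\sum_{i=1}^n\{K(x-X_i)-\hat f^{(j)}(x)\}^2.$$

*Assumption 3.* Either $\hat w=\hat\sigma$, or there is a non-random, continuous and positive function $w$ on $[0,1]$ with $\sup_{[0,1]}|\hat w/w-1|=o_P(1/\ell)$.

The second alternative includes bands of constant width. It also includes the choice $\hat w=\tilde g^{1/2}$ of Bissantz *et al.* (2007), if $g$ is continuous and bounded away from 0 on $[0,1]$ and $\tilde g$ estimates it with uniform error $o_P(1/\ell)$.

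Put $T=\sup_{[0,1]}|Y|/\hat w$ and $T^*=\sup_{[0,1]}|Y^*|/\hat w$. Write $P^*$ for probability given the data. For fixed $\alpha\in(0,1)$ let $q^*$ be the $(1-\alpha)$-quantile of $T^*$ under $P^*$. The band is
$$\mathcal C(x)=[\hat f^{(j)}(x)-q^*\hat w(x),\ \hat f^{(j)}(x)+q^*\hat w(x)],\qquad x\in[0,1]. \tag{7}$$

**Theorem 3.** Let the error distributions be arbitrary. Under assumptions 1–3 and condition (5),
$$\sup_z|P^*(T^*\le z)-P(T\le z)|\to0\quad\text{in probability},$$
and
$$P\{f_\lambda^{(j)}(x)\in\mathcal C(x)\text{ for all }x\in[0,1]\}\to1-\alpha.$$
The Studentized band has width $O_P(\ell^{1/2})\sigma(x)$, uniformly in $x\in[0,1]$. These conclusions remain true if assumption 2 and condition (5) are replaced by
$$h\ge1/n,\qquad\delta^2\ell^3(\log\ell)^2\to0. \tag{8}$$

To cover $f^{(j)}$ itself, suppose that $\int|t|^j|\Phi_f(t)|\,dt<\infty$ and let
$$\Delta\ge\frac1{2\pi}\int|t|^j\{1-\lambda(t)\}|\Phi_f(t)|\,dt,$$
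so that $\Delta$ bounds the bias.

**Corollary 1.** Suppose that assumptions 1–3 and condition (5) hold.

(a) Band (7), widened by $\Delta$ on each side, covers $f^{(j)}$ on $[0,1]$ with probability at least $1-\alpha-o(1)$.

(b) If $\ell^{1/2}\Delta/\sigma_0\to0$, and in particular if $nh^{2j+1}\ell\Delta^2\to0$, then band (7) covers $f^{(j)}$ with probability tending to $1-\alpha$.

Moreover, fix $s,M>0$ and an error distribution with $\Phi_\psi\ne0$ almost everywhere. Then filters can be chosen so that the widened Studentized band has coverage at least $1-\alpha-o(1)$ and width $o_P(1)$, uniformly over all $f$ satisfying assumption 2 and $\int(1+|t|)^{j+s}|\Phi_f(t)|\,dt\le M$.

We do not know whether the undersmoothing in part (b) is compatible with condition (5) for every error distribution. For a wide class of symmetric errors, condition (8) removes this difficulty.

**Corollary 2.** Let $j=0$, and let $f$ and $\psi$ be fixed. Suppose that $\psi$ is symmetric with $\Phi_\psi(t)\ge c\exp(-C|t|^a)$ for some $a,c,C>0$. Suppose also that $g\ge b$ on $[0,1]$ and that $\int(1+|t|)^s|\Phi_f(t)|\,dt<\infty$ for some $s>\frac12$. Use a fixed flat top kernel, take $s'\in(\frac12,s)$ and let $h\le\frac12$ solve $h^{1-2s'}A^2=n$, which is possible for large $n$. Then the Studentized band covers $f$ on $[0,1]$ with probability tending to $1-\alpha$, and its width tends to 0 in probability.

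This covers normal, Laplace and Cauchy errors by one argument. The next result shows that condition (5) is nearly the weakest of its form under which theorem 3 holds.

**Theorem 4.** Let $\varepsilon=0$ and $j=0$, and let $f$ be uniform on $[0,1]$. Use a flat top kernel with infinitely differentiable $\Phi_k$, and let $h=(\log n)^\gamma/n$ with $2<\gamma<3$, so that $v$ is of order $\ell^{-\gamma}$. Then the coverage probability for $f_\lambda$ of band (7), with $\hat w=1$ and Rademacher multipliers, tends to 0.

### 4.1. Remark 2 (discussion of the assumptions)

Assumption 2 bounds $f$ from below, whereas Bissantz *et al.* (2007) needed only a lower bound on $g$. Their setting is covered by condition (8). Indeed, in example 1 we have $A\le Ch^{-\beta-j-1}$. Hence $\delta^2=O\{(nh)^{-1}\}$ whenever $\sigma_0^2$ has its classical order $n^{-1}h^{-2\beta-2j-1}$.

We have not determined whether the factor $(\log\ell)^2$ is necessary. Theorem 4 also leaves open whether particular versions of the non-parametric bootstrap work with a smaller power of $\ell$.

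### 4.2. Remark 3 (bandwidth selection)

Theorem 3 extends to a non-random finite family of filters if the suprema run over the family as well as over $x$. Condition (5) must hold with the largest $v$ and the smallest $h$, and the logarithm of the size of the family must be $O(\ell)$. For Studentized bands the proof is unchanged, because only the number of cells in Appendix A.3 increases. A filter may then be selected from the family by any rule, including visual inspection. The selected band covers the corresponding $f_\lambda^{(j)}$ with probability at least $1-\alpha-o(1)$.

## 5. Unknown error distribution

Suppose that $\psi$ is unknown and that we have an independent sample of size $m$ from it, with empirical distribution $\hat\psi$. We replace $\psi$ by $\hat\psi$ in expressions (2) and (3), and we allow $h$ and $\lambda$ to depend on $\hat\psi$. Only the $X_i$ are bootstrapped.

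**Theorem 5.** Let $\psi$ be any fixed distribution, and let $f$ be a fixed bounded density satisfying assumption 2. Suppose that, with $\hat\psi$ in place of $\psi$, assumption 1 holds with probability tending to 1 and condition (5) holds in probability. If
$$n\inf_{R>0}\{R/m+P(|X|>R)\}\to0, \tag{9}$$
then the Studentized band covers $f_\lambda^{(j)}$ on $[0,1]$ with probability tending to $1-\alpha$.

The conditions on the filter concern observable quantities. Condition (9) holds in each of the following cases:

(a) $X$ is bounded and $m/n\to\infty$;

(b) $|X|$ has an exponential moment and $m/(n\log n)\to\infty$;

(c) $E|X|^a<\infty$ for some $a>0$ and $m\ge n^{1+1/a}$.

Kato and Sasaki (2018) also required $m/n\to\infty$ for supersmooth errors. For ordinary smooth errors they allowed smaller $m$, which theorem 5 does not recover.

Our proof does not linearize $1/\Phi_{\hat\psi}$. Under condition (9) the data are asymptotically indistinguishable from a sample whose error distribution is exactly $\hat\psi$, and theorem 3 applies to that discrete distribution.

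## Appendix A

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Proof of theorem 1

Let $\kappa(u)=\pi^{-1}\int_0^{1/h}\cos(tu)\lambda(t)\,dt$. Then $E\{K(x-X)\mid Z\}=\kappa^{(j)}(x-Z)$, so the Rao–Blackwell inequality gives
$$n\sigma^2(x)\ge\operatorname{var}\{\kappa^{(j)}(x-Z)\}.$$
If $h/2\le u\le h$ and $0\le t\le1/h$, both $\cos(tu)$ and $\sin(tu)$ are at least $th/4$. Since $0\le\lambda\le1$ and $\int_0^\infty\lambda\ge b/(2h)$, it follows for $h/2\le|u|\le h$ that
$$|\kappa^{(j+1)}(u)|\ge\frac h{4\pi}\int_0^{1/h}t^{j+2}\lambda(t)\,dt\ge\frac h{4\pi}\int_0^{b/(2h)}t^{j+2}\,dt=c_1h^{-j-2}.$$

For $x\in[0,1]$, one of the intervals $[x-h,x-h/2]$ and $[x+h/2,x+h]$ lies in $[0,1]$. On it $f\ge b$, and $z\mapsto\kappa^{(j)}(x-z)$ is monotone with slope at least $c_1h^{-j-2}$ in modulus. Hence, for every real $a$,
$$E\{\kappa^{(j)}(x-Z)-a\}^2\ge b\,c_1^2h^{-2j-4}(h/2)^3/12.$$
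This proves the bound on $\sigma_0^2$.

The Cauchy–Schwarz inequality gives $A^2\le nv\,h^{-2j-1}/\pi$, and therefore $\delta^2\le Cv$. The Lyapunov ratio of $\hat f^{(j)}(x)$ is at most $\delta$, so the last assertion follows from the Berry–Esseen theorem. □

### A.2. Proof of theorem 2

Put $\rho=\delta L^{3/2}\log L$. We may assume that $\rho\le\frac12$. Let
$$\tau=4\delta,\qquad\theta=\rho^{1/4}L^{-1/2}.$$
Then $\theta/\delta=\rho^{-3/4}L\log L\ge4$, so $\theta\ge\tau$. Define
$$F(x)=\tau\log\sum_{l=1}^de^{x_l/\tau},\qquad\pi_l(x)=\partial_lF(x)=e^{\{x_l-F(x)\}/\tau},\qquad\chi(z)=\frac1{1+e^{-z/\theta}}.$$
The function $F$ is convex, $\sum_l\pi_l=1$ and $\max_lx_l\le F(x)\le\max_lx_l+\tau L$. The function $\log\chi'$ is concave, with derivative bounded by $1/\theta$ in modulus. Also $|\chi^{(r)}|\le\theta^{-r}$ for $r=1,2,3$.

For $s>0$ set
$$u_s(x)=E\chi\{F(x+s^{1/2}G)\},\qquad\Gamma(s)=\frac L{\theta s}+\frac1{\theta^3}.$$
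We write $\partial_y$ for the derivative along a vector $y$, and we use the standard bound $E\|G\|\le(2L)^{1/2}$.

**Lemma 1.** For each $s>0$ and $x\in\mathbb R^d$ there is a non-negative definite matrix $Q$ with $\operatorname{tr}(Q\Sigma)\le C\Gamma(s)$ such that, for all $y$, the remainder
$$R(y)=u_s(x+y)-u_s(x)-\partial_yu_s(x)-\tfrac12\partial_y^2u_s(x)$$
satisfies $|R(y)|\le\|y\|e^{3\|y\|/\tau}\,y^{\mathrm T}Qy$.

*Proof.* Let $\omega_l=\chi'(F)\pi_l$ and $q_l(x)=\partial_lu_s(x)=E\omega_l(x+s^{1/2}G)$. We have
$$\log\omega_l(x)=x_l/\tau+\phi\{F(x)\},\qquad\phi(z)=\log\chi'(z)-z/\tau.$$
The function $\phi$ is concave, and it is non-increasing because $\theta\ge\tau$. As $F$ is convex, $\omega_l$ is log-concave.

Write $G=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $q_l$ is log-concave. Furthermore $|\partial_y\omega_l|\le3\tau^{-1}\|y\|\omega_l$. Hence $a_l=\partial_y\log q_l(x)$ satisfies $|a_l|\le3\|y\|/\tau$.

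For $0\le t\le1$ let
$$r_l(t)=q_l(x+ty)-q_l(x)-t\,\partial_yq_l(x),$$
so that $R(y)=\int_0^1\sum_ly_lr_l(t)\,dt$. Log-concavity gives $q_l(x+ty)\le q_l(x)e^{ta_l}$, and therefore
$$r_l(t)\le q_l(x)(e^{ta_l}-1-ta_l)\le\tfrac12q_l(x)a_l^2e^{3\|y\|/\tau}.$$
Since $|r|=2\max(r,0)-r$, this one-sided bound yields
$$\sum_l|r_l(t)|\le e^{3\|y\|/\tau}\sum_lq_l(x)a_l^2+\Big|\sum_lr_l(t)\Big|. \tag{10}$$

The last sum is the first-order Taylor remainder of $\sum_lq_l(x)=E\chi'\{F(x+s^{1/2}G)\}$. To bound it, note that
$$|\partial_y^2\chi'(F)|\le D_y:=\theta^{-3}\sum_l\pi_ly_l^2+\theta^{-2}\partial_y^2F,\qquad\partial_y^2F=\tau^{-1}\min_{a\in\mathbb R}\sum_l\pi_l(y_l-a)^2.$$
Shifting the argument by $ty$ multiplies each $\pi_l$, and hence $D_y$, by at most $e^{2\|y\|/\tau}$. Thus
$$\Big|\sum_lr_l(t)\Big|\le e^{2\|y\|/\tau}ED_y(x+s^{1/2}G).$$
Together with inequality (10), this proves the bound on $R(y)$ with the quadratic form
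$$y^{\mathrm T}Qy=\sum_l\frac{\{\partial_yq_l(x)\}^2}{q_l(x)}+ED_y(x+s^{1/2}G). \tag{11}$$

It remains to bound the trace. Put $\Omega_l=\theta\omega_l(x+s^{1/2}G)\in[0,1]$ and $m_l=E\Omega_l=\theta q_l(x)$, so that $\sum_lm_l\le1$. Let $\mu_l=E(\zeta\Omega_l)/m_l$, and write $|\cdot|$ for the Euclidean norm. By Jensen's inequality,
$$e^{|\mu_l|^2}\le E(\Omega_le^{\mu_l^{\mathrm T}\zeta})/m_l\le e^{|\mu_l|^2/2}/m_l.$$
Hence $|\mu_l|^2\le2\log(1/m_l)$, the Gaussian form of the level 1 inequality (compare Talagrand (1996)). Gaussian integration by parts gives $\Sigma^{1/2}\nabla q_l(x)=s^{-1/2}q_l(x)\mu_l$. So the first term of equation (11) contributes to $\operatorname{tr}(Q\Sigma)$ at most
$$\frac2{\theta s}\sum_lm_l\log(1/m_l)\le\frac{2\log(d+1)}{\theta s}\le\frac{2L}{\theta s}.$$
Since $\Sigma$ has unit diagonal, another integration by parts shows that the second term contributes
$$\theta^{-3}+\theta^{-2}s^{-1/2}E\{G^{\mathrm T}\nabla F(x+s^{1/2}G)\}\le\theta^{-3}+\theta^{-2}(2L/s)^{1/2}\le C\Gamma(s).\qquad\square$$

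We first replace one summand by a Gaussian vector. Let $V=(U'+U'')/2^{1/2}$, where $U'$ and $U''$ are independent copies of $U$. Then $V$ has the same mean and covariance as $U$. Moreover
$$\|V\|\le\|U'\|+\|U''\|,\qquad V^{\mathrm T}QV\le U'^{\mathrm T}QU'+U''^{\mathrm T}QU''.$$
Because $\|y\|e^{3\|y\|/\tau}\le4\delta e^{\|y\|/\delta}$, lemma 1 and condition (6) give
$$\sup_x|Eu_s(x+tU)-Eu_s(x+tV)|\le Ct^3\delta\,\Gamma(s)/n,\qquad0<t\le1. \tag{12}$$

Let $U^{[p]}$ be $2^{-p/2}$ times the sum of $2^p$ independent copies of $U$. We pass from $U^{[p]}$ to $U^{[p+1]}$ by applying inequality (12) $2^p$ times with $t=2^{-p/2}$. The resulting errors are summable over $p\ge0$, and $U^{[p]}$ converges in law to $n^{-1/2}G$. As $u_s$ is bounded and continuous,
$$\sup_x|Eu_s(x+U)-Eu_s(x+n^{-1/2}G)|\le C\delta\,\Gamma(s)/n. \tag{13}$$

Now put $s_0=\delta^2L$. Condition (6) implies that $1/n\le E\|U\|^2\le6\delta^2$, so $1/(ns_0)\le2$. Apply inequality (13) to successive members of the sequence
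$$U_1+\dots+U_i+\{s_0+(n-i)/n\}^{1/2}G,\qquad i=0,\dots,n,$$
where $G$ is independent of the $U_i$. Removing the additional Gaussian term of covariance $s_0\Sigma$ at the two ends costs at most $2s_0^{1/2}E\|G\|/\theta\le C\delta L/\theta$. We obtain, for every $y$,
$$
\begin{aligned}
|E\chi\{F(S-y)\}-E\chi\{F(G-y)\}|&\le\frac{C\delta L}\theta+\frac{C\delta}n\sum_{i=0}^{n-1}\Gamma(s_0+i/n)\\
&\le\frac{C\delta L}\theta\log(eL/\rho)+\frac{C\delta}{\theta^3}\le C\rho^{1/4}.
\end{aligned}
$$

Finally let $a=\theta\log(1/\rho)$ and $a'=2a+\tau L$. Then
$$1\{\max_lx_l>0\}-\rho\le\chi\{F(x)+a\}\le1\{\max_lx_l>-a'\}+\rho.$$
Adding $a$ to $F$ amounts to shifting every co-ordinate by $a$. Hence, with $a'$ added co-ordinatewise,
$$P(G\le y-a')-C\rho^{1/4}\le P(S\le y)\le P(G\le y+a')+C\rho^{1/4}.$$
Nazarov's inequality (Nazarov, 2003; Chernozhukov *et al.*, 2017, lemma A.1) states that, for a centred Gaussian vector with unit variances,
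$$P(G\le y+t)-P(G\le y)\le CtL^{1/2},\qquad t>0. \tag{14}$$
Since $a'L^{1/2}\le C\rho^{1/4}\log(1/\rho)\le C\rho^{1/5}$, the theorem follows. □

### A.3. Proof of theorem 3

Assumption 1 gives $v\ge b^2/(4\pi nh)$. Together with theorem 1, this shows that assumption 2 and condition (5) imply condition (8) for large $n$. We therefore assume condition (8). For large $n$ we then have $\delta\le1$ and $\ell\le2\log n$.

Put
$$\xi_i(x)=n^{-1/2}\{K(x-X_i)-EK(x-X_i)\},$$
and regard $\xi=\xi_1$ as a curve in $L^2(P)$, whose norm we denote by $\|\cdot\|_2$. By expressions (2) and (4),
$$\|\xi(x)\|_2=\sigma(x),\qquad|\xi^{(r)}(x)|\le\delta n^{1/2}\sigma_0h^{-r},\quad r\ge0. \tag{15}$$
The function $\sigma$ may vary greatly over $[0,1]$. The next lemma shows that a coarse discretization is nevertheless possible. It uses a random projection, as in the integral geometry of Edelman and Kostlan (1995).

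**Lemma 2.** For large $n$,
$$\int_0^1\frac{\|\xi'(x)\|_2}{\sigma(x)}\,dx\le Ch^{-1}\log^2n.$$

*Proof.* Divide $[0,1]$ into $\lceil1/h\rceil$ intervals $J$ of length at most $h$. On one of them let $\Pi$ be the Taylor polynomial of $\xi$ of degree $D=\lceil\log n\rceil$ at the left end point. By expression (15), both $\|\xi-\Pi\|_2$ and $h\|\xi'-\Pi'\|_2$ are at most $n^{1/2}\sigma_0/D!\le\sigma_0/2$ on $J$. Thus
$$\frac{\|\xi'\|_2}\sigma\le\frac1{2h}+\frac{3\|\Pi'\|_2}{\|\Pi\|_2+\sigma_0}.$$

The values of $\Pi$ lie in a Euclidean space of dimension at most $D+1$. Let $\zeta$ be standard normal in that space, and put $p(x)=\langle\Pi(x),\zeta\rangle$. For each $x$, with probability at least $\frac12$ we have both $|p'(x)|\ge\|\Pi'(x)\|_2/2$ and $|p(x)|\le2\|\Pi(x)\|_2$. Moreover $J$ splits into at most $2D$ intervals on which $|p|$ is monotone, and $|p|\le2n^{1/2}\sigma_0|\zeta|$ on $J$. Hence
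$$\int_J\frac{\|\Pi'\|_2}{\|\Pi\|_2+\sigma_0}\le8E\int_J\frac{|p'|}{|p|+\sigma_0}\le16D\,E\log(1+2n^{1/2}|\zeta|)\le C\log^2n.$$
Summing over the intervals proves the lemma. □

Let $\eta=(\log n)^{-3}$. By lemma 2 we can divide $[0,1]$ into $d\le Ch^{-1}\log^5n$ intervals $J_l$, called cells, such that
$$\int_{J_l}(\|\xi'\|_2/\sigma+1/h)\le\eta.$$
Note that $\log d=O(\ell)$. Choose $x_l\in J_l$ and write $\sigma_l=\sigma(x_l)$ and $U_{il}=\xi_i(x_l)/(n^{1/2}\sigma_l)$. For $x\in J_l$,
$$|\log\{\sigma(x)/\sigma_l\}|\le\eta,\qquad\|\xi(x)-\xi(x_l)\|_2\le2\eta\sigma_l,\qquad|\xi(x)-\xi(x_l)|\le\eta\delta n^{1/2}\sigma_l. \tag{16}$$

For both types of bootstrap we can write $W_i=e_i+D_i$. Here the $e_i$ are multipliers as in Section 4, $(e_i,D_i)_{i\le n}$ is independent of the data, and
$$\sum_iD_i^2=O_P(n^{1/2}),\qquad\max_i|D_i|=O_P(1). \tag{17}$$
For the multiplier bootstrap take $D_i=-\bar e$. For the non-parametric bootstrap, extend the resample to an infinite sequence of draws. Let $e_i+1$ count the appearances of index $i$ among the first $\nu$ draws, where $\nu$ is an independent Poisson variable with mean $n$. The $e_i+1$ are then independent Poisson variables with mean 1, and $\sum_i|D_i|=|\nu-n|=O_P(n^{1/2})$. With probability tending to 1 no index occurs three times among these $|\nu-n|$ draws, which gives expression (17).

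Put $S_l=\sum_iU_{il}$ and $S_l^*=\sum_ie_iU_{il}$.

**Lemma 3.** We have
$$\max_l\sup_{x\in J_l}\left\{\left|\frac{Y(x)}{\sigma_l}-S_l\right|+\left|\frac{Y^*(x)}{\sigma_l}-S_l^*\right|\right\}=o_P(\ell^{-1/2}),\qquad\sup_{[0,1]}\left|\frac{\hat\sigma}\sigma-1\right|=o_P(1/\ell).$$

*Proof.* We use Bernstein's inequality in the following form. Consider $M$ sums, each of independent centred terms that are bounded by $a$ and have total variance at most $V$. The largest of their absolute values is
$$O_P\{(V\log2M)^{1/2}+a\log2M\}. \tag{18}$$

Since $\sum_iW_i=0$, both $Y$ and $Y^*$ have the form $Y_c=n^{-1/2}\sum_ic_i\xi_i$. The coefficients are independent of the data, with $\sum_ic_i^2=O_P(n)$ and $\max_i|c_i|=O_P(\log n)$. Condition on them, and apply bounds (16) and (18) on a grid of mesh $n^{-3}$ in each cell. This gives
$$\max_l\sup_{x\in J_l}|Y_c(x)-Y_c(x_l)|/\sigma_l=O_P\{\eta(\log n)^{1/2}+\eta\delta\log^2n\}=o_P(1/\log n). \tag{19}$$
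Passing from the grid to all $x$ is harmless, because $|Y_c'|/\sigma_0\le n^2\max_i|c_i|$ by expression (15).

Next, $Y(x_l)/\sigma_l=S_l$ and $Y^*(x_l)/\sigma_l-S_l^*=\sum_iD_iU_{il}$. By expressions (17) and (18), the largest of these differences is
$$O_P(n^{-1/4}\ell^{1/2}+\delta\ell)=o_P(\ell^{-1/2}).$$
This proves the first assertion.

For the second assertion, bound (18) gives, uniformly in $l$,
$$\hat\sigma^2(x_l)/\sigma_l^2=\sum_iU_{il}^2-S_l^2/n=1+O_P(\delta\ell^{1/2}+\delta^2\ell+\ell/n)=1+o_P(1/\ell).$$
For $x\in J_l$ the triangle inequality gives
$$|\hat\sigma(x)-\hat\sigma(x_l)|^2/\sigma_l^2\le\sum_i\{\xi_i(x)-\xi_i(x_l)\}^2/(n\sigma_l^2).$$
The right-hand side has mean at most $4\eta^2$ and summands bounded by $\eta^2\delta^2$. By the same grid argument it is $O_P(\eta^2\log n)$ uniformly. The first inequality of expression (16) completes the proof. □

By lemma 3, the second alternative of assumption 3 includes the first, with $w=\sigma$.

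Let $G$ be centred Gaussian with the covariance of $S=(S_l)$. Let $S^{**}$ be defined like $S^*$, with the same data and independent multipliers $e_i'$. The covariance of $(S^*,S^{**})$ is that of two independent copies of $G$.

The summands of $(S,-S)$ are bounded by $\delta$. Those of $(S^*,-S^*,S^{**},-S^{**})$ satisfy condition (6) with $C\delta$ in place of $\delta$. Indeed, their norm is at most $\delta(|e_i|+|e_i'|)$. If $C$ is sufficiently large, then $Ee^{(|e_1|+|e_1'|)/C}\le3$ and, for all real $a$ and $a'$,
$$E\{e^{(|e_1|+|e_1'|)/C}(ae_1+a'e_1')^2\}\le2(a^2+a'^2)E\{e^{(|e_1|+|e_1'|)/C}e_1^2\}\le3(a^2+a'^2).$$
Theorem 2 and condition (8) now show that, for any non-random rectangles $R=R_n$,
$$
\begin{gathered}
P(S\in R)-P(G\in R)\to0,\qquad P(S^*\in R)-P(G\in R)\to0,\\
P(S^*\in R,\ S^{**}\in R)-P(G\in R)^2\to0.
\end{gathered} \tag{20}
$$
The joint probability equals $E\{P^*(S^*\in R)^2\}$. Therefore
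$$P^*(S^*\in R)-P(G\in R)\to0\quad\text{in probability}. \tag{21}$$
This use of two copies goes back to Hoeffding (1952).

Expression (20) also gives $\|S\|+\|S^*\|=O_P(\ell^{1/2})$. By assumption 3, the first assertion of lemma 3 therefore remains true when $Y$ and $Y^*$ are multiplied by $w/\hat w$. Set
$$w_l=\inf_{J_l}w/\sigma_l,\qquad R(z,t)=\{y:|y_l|\le zw_l+t\text{ for all }l\}.$$
There are then numbers $t_n=o(\ell^{-1/2})$ such that, with probability tending to 1, for all $z\ge0$,
$$S\in R(z,-t_n)\ \Longrightarrow\ T\le z\ \Longrightarrow\ S\in R(z,t_n).$$
The same holds for $S^*$ and $T^*$. By Markov's inequality, the $P^*$-probability of the exceptional event tends to 0 in probability.

Let $H_n(z)=P\{G\in R(z,0)\}$, which is a continuous distribution function. By inequality (14), the probabilities $P\{G\in R(z,\pm t_n)\}$ differ from $H_n(z)$ by $o(1)$, uniformly in $z$. For fixed $a\in(0,1)$ choose $z_a$ with $H_n(z_a)=a$. Expressions (20) and (21) imply that
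$$P(T\le z_a)\to a,\qquad P^*(T^*\le z_a)\to a\quad\text{in probability}.$$
Monotonicity gives the first conclusion of the theorem. For each small $t>0$ we also have $z_{1-\alpha-t}\le q^*\le z_{1-\alpha+t}$ with probability tending to 1. Hence $P(T\le q^*)\to1-\alpha$.

Finally, if $w=\sigma$, then $w_l\ge e^{-\eta}$ and so $z_a=O(\ell^{1/2})$. This gives the stated width. □

### A.4. Proofs of corollaries 1 and 2

Part (a) of corollary 1 follows from $|f_\lambda^{(j)}-f^{(j)}|\le\Delta$. In part (b), adding the bias to $Y$ preserves lemma 3, so the proof of theorem 3 applies. The sufficient condition in part (b) comes from theorem 1.

For the last assertion use the filter of example 3. Choose $r(h)>0$ so small that $\{|t|\le1/h:|\Phi_\psi(t)|<r(h)\}$ has measure at most $h^{j+1}$. Then assumption 1 holds, and we may take $\Delta=h+Mh^s$. Let $h\to0$ so slowly that $h^{-2j}v\le n^{-1/2}$ for large $n$. Condition (5) holds, and $\Delta\to0$. Since $g\le M$, Plancherel's theorem gives $\sigma^2(x)\le Mh^{-2j}v$. Thus the width tends to 0. □

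For corollary 2, symmetry and the lower bound give $0<\Phi_\psi\le1$. The function $A=A(h)$ is continuous and
$$c/h\le A(h)\le Ch^{-1}\exp(Ch^{-a}).$$
Hence the equation for $h$ has a solution for large $n$. Every sequence of solutions satisfies $h\to0$, $h\ge cn^{-1/(1+2s')}$ and $\log n\le Ch^{-a}$. In particular $\ell=O\{\log(1/h)\}$.

Because $\lambda/\Phi_\psi\ge0$, we have $K(u)\ge A/2$ for $|u|\le h$. Therefore $EK(x-X)^2\ge bhA^2/4\to\infty$ for $x\in[0,1]$, whereas $|EK(x-X)|\le\int|\Phi_f|$ is bounded. It follows that, for large $n$,
$$chA^2/n\le\sigma^2(x)\le A^2/n.$$
Thus $\delta^2\le C/(nh)$, and condition (8) holds. By the choice of $h$ we also have $ch^{s'}\le\sigma(x)\le h^{s'-1/2}$. The bias is $O(h^s)=o(\sigma_0\ell^{-1/2})$, so it may be added to $Y$ as above. The width is $O_P(\ell^{1/2}h^{s'-1/2})=o_P(1)$. □

### A.5. Proof of theorem 4

The kernel $k$ is a Schwartz function, and
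$$\int k^3=(2\pi)^{-2}\iint\Phi_k(s)\Phi_k(t)\Phi_k(s+t)\,ds\,dt>0.$$
Put $k_0=k/(\int k^2)^{1/2}$ and $a=(nh)^{-1/2}=(\log n)^{-\gamma/2}$. Let $U_i(x)$ be the centred version of $ak_0\{(x-X_i)/h\}$. Then $S(x)=\sum_iU_i(x)$ and $S^*(x)=\sum_iW_iU_i(x)$ are the same multiple of $Y(x)$ and $Y^*(x)$ respectively. Also $|U_i(x)|\le Ca$ and $\operatorname{var}S(x)\le1$. Define $z>0$ by
$$z^2=2\log(1/h)+8\log\log n.$$
Then $az^2\to0$, whereas $az^3$ is of order $(\log n)^{(3-\gamma)/2}$.

We first bound the bootstrap quantile. For Rademacher multipliers,
$$E\exp\Big\{z\sum_ie_iU_i(x)\Big\}=[E\cosh\{zU_1(x)\}]^n\le\exp(z^2/2+Ca^2z^4).$$
Hence $P\{|\sum_ie_iU_i(x)|>z\}\le Ch(\log n)^{-4}$. On a grid of mesh $h(\log n)^{-3}$, all these sums therefore have modulus at most $z$ with probability tending to 1.

The term $\bar eS(x)$ is $o_P(1/\log n)$ uniformly on this grid. With $\eta=(\log n)^{-3}$, the increments of the $U_i$ between neighbouring grid points are bounded by $Ca\eta$ and have total variance at most $C\eta^2$. The argument for expression (19) thus applies to $S^*$. Consequently, with probability tending to 1, the bootstrap quantile of $\sup|S^*|$ is at most $z+1/\log n$.

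We now show that $\sup S$ exceeds this value. Choose $M\ge(3h\log n)^{-1}$ disjoint intervals in $[0,1]$ of length $2h\log n$, with centres $x_l$. Define $S_l$ like $S(x_l)$, but with $k_0$ replaced by $k_1=k_01_{[-\log n,\log n]}$. The supremum and the $L^2$-norm of $k_0-k_1$ are $O\{(\log n)^{-4}\}$. By bound (18),
$$\max_l|S(x_l)-S_l|=o_P(1/\log n).$$
It suffices to prove that $P(\max_lS_l\le z')\to0$, where $z'=z+2/\log n$.

Replace the sample by a Poisson process of intensity $n$ on $[0,1]$, keeping the centring constants. The $S_l$ are then independent, with cumulant-generating function
$$\Lambda(t)=a^{-2}\int(e^{tak_1}-1-tak_1).$$
Uniformly for $0\le t\le2z$,
$$\Lambda(t)=\frac{t^2}2+\frac{at^3}6\int k_1^3+o(1),\qquad\Lambda'(t)=t+o(1),\qquad\Lambda''(t)=1+o(1).$$
Choose $t$ with $\Lambda'(t)=z'$. Then $t=z+o(1)$ and $\Lambda(t)-tz'\ge-z^2/2+caz^3$.

Under the law tilted by $\exp\{tS_l-\Lambda(t)\}$, the variable $S_l$ is shifted compound Poisson with mean $z'$, variance $1+o(1)$ and jumps of size $O(a)$. By the Berry–Esseen theorem it lies in $(z',z'+1/z]$ with probability at least $c/z-Ca\ge c/(2z)$. Undoing the tilt gives, for large $n$,
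$$MP(S_l>z')\ge cMz^{-1}\exp(-z^2/2+caz^3)\ge\log^2n.$$
Thus $P(\max_lS_l\le z')\le\exp(-\log^2n)$ in the Poisson model. The process has exactly $n$ points with probability at least $1/(en^{1/2})$. Conditioning on this event proves the claim for the original sample. □

### A.6. Proof of theorem 5

Let $\hat g=f*\hat\psi$ and $B=\sup f$. Then $E\hat g(y)=g(y)$ and $\operatorname{var}\hat g(y)\le Bg(y)/m$. Put $H^2=\int(\hat g^{1/2}-g^{1/2})^2$. Bound the integrand by $(\hat g-g)^2/g$ on $[-R,R]\cap\{g>0\}$ and by $\hat g+g$ elsewhere. This gives
$$EH^2\le2BR/m+2P(|X|>R).$$

Consider a second model in which $\hat\psi$ has its original law and, given $\hat\psi$, the $X_i$ are independent with density $\hat g$. Conditionally on $\hat\psi$, the total variation distance between the two samples is at most $(nH^2)^{1/2}$. By condition (9), the distance between the two joint laws tends to 0.

In the second model, given $\hat\psi$, equation (1) holds with the known error distribution $\hat\psi$ and a non-random filter. The mean of the estimator is $f_\lambda^{(j)}$. Theorem 3 holds along every sequence of error distributions and filters satisfying its assumptions. Hence the conditional coverage probability tends to $1-\alpha$ in probability. Taking expectations and returning to the original model completes the proof. □
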